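# The Complexity of Nash Equilibria in Turn-Based Limit-Average Games with Two and Three Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number of players at which Nash equilibria in randomised strategies become undecidable in turn-based limit-average games without chance moves. The problem is to decide whether there is an equilibrium whose payoff lies between given thresholds; Ummels and Wojtczak proved it undecidable for 14 players. We show that for two players it is decidable and, in fact, polynomial-time Turing equivalent to solving zero-sum mean-payoff games. For three players it is undecidable, even if all rewards are non-negative, nonzero rewards occur only on terminal states, and there is just one threshold. The three-player result also holds for subgame-perfect equilibria. Finally, the equilibrium payoffs of a two-player game form a finite union of rational polygons, whereas those of a single fixed three-player game form an undecidable set.

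## 1 Introduction

Turn-based games on finite graphs are a basic model of a system whose components act one after the other and pursue their own goals. With limit-average objectives, each component wants to maximise its long-run reward per step. Such games always have Nash equilibria [TR97], but these can differ widely in quality. The relevant decision problem, called NE, therefore asks whether some equilibrium has an expected payoff between two given threshold vectors.

Ummels and Wojtczak [UW11a] discovered that this problem is NP-complete for pure strategies but undecidable for randomised ones, although the game itself contains no source of randomness. Their reduction uses 14 players. Most of them act as inspectors: they come in pairs with opposite interests, and each pair pins down one probability by threatening to quit. This leaves open whether undecidability is a phenomenon of large systems, and whether randomised equilibria can be analysed for two or three components.

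We settle the decidability of NE for every number of players. All our results concern turn-based games without chance moves, in which moves are observed and strategies may randomise and use unbounded memory.

1. For two players, NE is polynomial-time Turing equivalent to solving zero-sum mean-payoff games. Hence it is in NP ∩ coNP. If nonzero rewards occur only on terminal states, it is in P.
2. In a two-player game, the equilibrium payoffs form a finite union of polygons with rational vertices, and each of them is weakly dominated by the payoff of a pure equilibrium.
3. For three (or more) players, NE is not recursively enumerable. This holds even for non-negative rewards on terminal states and a single lower threshold, and also for subgame-perfect equilibria.
4. There is a fixed three-player game for which it is undecidable whether a given rational vector is an equilibrium payoff.

Both halves rest on the fact that a player who randomises must be indifferent. With two players, the vector of expected payoffs can thus only move horizontally or vertically in the course of a play. It may do so infinitely often and by ever smaller amounts, but we show that its movements can be confined to a grid of polynomial size.

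With three players, a lottery moves two coordinates at once. We use this to pass a real number from one player's payoff to the next player's, multiplying it by a constant on the way. The three players take turns in holding the number, and no pair of them is reserved for inspection.

### Related work

To our knowledge, 14 has remained the smallest number of players for which NE was known to be undecidable in this model (see the overview in [HS20]). Smaller numbers were obtained by adding features to the game. With chance moves, the problem is undecidable for 10 players [UW11b], and its version for pure strategies for five [DKM+15]. With simultaneous moves, Bouyer, Markey and Stan [BMS14] proved undecidability for three players. We need neither feature. From [UW11a] we take the use of threats to quit, and from Minsky [Min67] the encoding of counters by prime powers.

Ummels and Wojtczak [UW09] conjectured decidability for two-player games with chance moves and terminal rewards. Our first result proves the counterpart of this conjecture for limit-average games without chance moves. We make no claim about games with chance moves.

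Other positive results restrict the strategies or relax the question. They cover pure equilibria [UW11a], pure subgame-perfect equilibria [BRB22], stationary equilibria [UW11a, HS20] and, most recently, approximate equilibria of stopping games [BHT26].

The closest precursor of our algorithm is due to Littman et al. [LRTZ06], who compute equilibrium payoffs of finite two-player game *trees* on a grid. Martingales that move along one axis at a time were studied by Aumann and Hart [AH86], from whom we borrow the use of separately convex functions. The idea of deleting unsupported grid points goes back to the algorithm of Matoušek and Plecháč [MP98] for separately convex hulls of finite sets. In our setting, plays can be infinite and their payoffs fill polygons with slanted sides, which no grid captures. We also have to respect constraints that depend on the state, and to keep a player from exploiting an endless sequence of lotteries.

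## 2 Turn-Based Games

A *(turn-based) game* consists of

- a finite set of players $\{0,\dots,k-1\}$,
- a finite directed graph on a set $S$ of *states*, in which every state has an outgoing edge and parallel edges are allowed,
- for each state, a player who *controls* it,
- for each player $i$, a *reward function* $r_i\colon S\to\mathbb Q$, with values given in binary.

A *play* is an infinite path and a *history* is a finite path; both record the edges taken. The *payoff* of a play $\pi$ with states $s_0s_1\dots$ for player $i$ is
$$\operatorname{pay}_i(\pi)=\liminf_{n\to\infty}\frac1n\sum_{j<n}r_i(s_j).$$
It does not depend on any finite prefix of $\pi$. A state is *terminal* if all its outgoing edges are loops. In a *terminal-reward game*, all other states have reward $0$.

### Strategies and strategy profiles

A *strategy* of player $i$ assigns a probability distribution on the outgoing edges to each history that ends in one of her states. It is *pure* if it never randomises, and *positional* if it is pure and depends only on the last state. A *profile* consists of one strategy for each player.

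Given a profile and an initial state, a history is *consistent* if it has positive probability. For a consistent history $h$, we write $u(h)$ for the expected payoff vector conditional on $h$. The value of $u$ at the initial state is the *payoff* of the profile.

### Zero-sum values

In a two-player game, each state $s$ has a rational *value* $\operatorname{val}_i(s)$ for player $i$ [EM79]. Player $i$ has a positional strategy that ensures $\operatorname{pay}_i\ge\operatorname{val}_i(s)$ on all plays from $s$. Her opponent has a positional *punishing strategy* that ensures $\operatorname{pay}_i\le\operatorname{val}_i(s)$. If $i$ controls $s$, then $\operatorname{val}_i(t)\le\operatorname{val}_i(s)$ for all successors $t$ of $s$.

By MPG we denote the problem of deciding whether $\operatorname{val}_0(s)\ge0$. It lies in NP ∩ coNP, and with an oracle for it all values can be computed in polynomial time by binary search [ZP96]. For terminal-reward games, the values can be computed in polynomial time without an oracle [Was90].

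## 3 Nash Equilibria

A profile is a *Nash equilibrium* from a state $s$ if no player can increase her expected payoff by changing only her own strategy. It is *subgame-perfect* if its continuation after every history, consistent or not, is a Nash equilibrium. We write $E_s$ for the set of payoffs of Nash equilibria from $s$. The problem NE is the following.

> Given a game, a state $s_0$ and vectors $\bar x,\bar y\in(\mathbb Q\cup\{\pm\infty\})^k$, decide whether $E_{s_0}$ contains a point $p$ with $\bar x\le p\le\bar y$.

We will use the following standard facts throughout.

**Lemma 1.** *Fix a Nash equilibrium, and let $h$ be a consistent history that ends in a state $s$ controlled by player $i$.*

- *(a) $u(h)\in E_s$, and $u(h)$ is the weighted average of the vectors $u(h')$ over the consistent one-step extensions $h'$ of $h$.*
- *(b) $u_i(h')=u_i(h)$ for all these extensions. Moreover, $u_i(h)$ is at least the reward for player $i$ of any terminal successor of $s$.*
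- *(c) If $h_n$ denotes the prefix of length $n$ of the play $\pi$, then $u(h_n)\to\operatorname{pay}(\pi)$ almost surely.*

*Proof.* Since $h$ has positive probability, a profitable deviation after $h$ is profitable from the start. This gives (a). It also shows that no edge leaving $s$ yields more than $u_i(h)$ for player $i$. As $u_i(h)$ is an average over the edges she uses, (b) follows. Statement (c) is Lévy's martingale convergence theorem. ∎

## 4 Two Players

In this section, all games have two players, and we prove the following theorem.

**Theorem 2.** *NE for two-player turn-based limit-average games is polynomial-time Turing equivalent to MPG. In particular, it is in NP ∩ coNP. For two-player turn-based terminal-reward games, it is in P.*

We draw the payoff of player 0 horizontally and that of player 1 vertically. By Lemma 1, the vector $u$ moves vertically at states of player 0 and horizontally at states of player 1. A point is *above* another one if it has the same abscissa and a strictly larger ordinate; *below* is defined likewise. Polygons are compact and may degenerate to segments or points.

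### Payoffs of single plays

For a state $s$, let
$$Q_s=\{p\in\mathbb R^2: p_0\ge\operatorname{val}_0(s)\text{ and }p_1\ge\operatorname{val}_1(s)\}.$$
Clearly, $E_s\subseteq Q_s$. Let $P_s$ be the set of vectors $\operatorname{pay}(\pi)$, where $\pi$ is a play from $s$ such that $\operatorname{pay}(\pi)\in Q_v$ for every state $v$ on $\pi$. Following such a play and punishing any deviation is a pure Nash equilibrium (cf. [UW11a, Section 6]).

**Lemma 3.**

- *(a) If $t$ is a successor of $s$, then $P_t\cap Q_s\subseteq P_s$.*
- *(b) In a Nash equilibrium, almost every play $\pi=s_0s_1\dots$ satisfies $\operatorname{pay}(\pi)\in P_{s_n}$ for all large $n$.*
- *(c) $P_s$ is a union of polynomially many convex polygons with rational vertices, called its* pieces*. Given the values, one can compute in polynomial time a linear programme describing each piece.*

*Proof.* Statement (a) is immediate. For (b), note that $u(h_n)\in Q_{s_n}$ for all $n$. By Lemma 1(c), almost surely $\operatorname{pay}(\pi)\in Q_v$ for every state $v$ that is visited infinitely often.

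For (c), let $C$ be a strongly connected subgraph with at least one edge. Call a probability distribution $f$ on the edges of $C$ a *circulation* if inflow equals outflow at each state, and let $r_i(f)$ be the expected reward of the source of an edge. The set $\operatorname{Pay}(C)$ of payoffs of infinite paths in $C$ consists exactly of the points $(r_0(f),r_1(f'))$, where $f$ and $f'$ are circulations with $r_0(f)\le r_0(f')$ and $r_1(f')\le r_1(f)$. This is the description of [CDE+10] in the linear-programming form of [UW11a, Appendix].

Now let $\theta=(\theta_0,\theta_1)$, where each $\theta_i$ is the value of some state for player $i$, and let $G_\theta$ be the subgraph induced by the states $v$ with $\theta\in Q_v$. Then $P_s$ is the union of the sets $\operatorname{Pay}(C)\cap\{p:p\ge\theta\}$, taken over all $\theta$ and all strongly connected components $C$ of $G_\theta$ that have an edge and are reachable from $s$ inside $G_\theta$. To see that a point of $P_s$ lies in this union, let $\theta_i$ be the largest value for player $i$ on a witnessing play. The other inclusion is clear. ∎

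### The grid

A *grid* is a product $X_0\times X_1$ of finite sets of reals such that $X_i$ contains

- the least and the greatest reward of player $i$,
- all values $\operatorname{val}_i(s)$,
- the least and the greatest $i$th coordinate of every piece of every set $P_s$.

Fix a grid. A *cell* is a product $I\times J$ in which each factor is either a single grid coordinate or the open interval between two consecutive ones. Every payoff vector $p$ lies in a unique cell $R(p)$. The *corners* of a cell $R$ are the grid points in its closure $\overline R$. Since the values are grid coordinates,
$$p\in Q_s\quad\text{implies}\quad\overline{R(p)}\subseteq Q_s. \tag{1}$$

Let $Z=(Z_s)_{s\in S}$ be a family of sets of grid points. A grid point $c$ is *supported by $Z$ at $s$* if there exist

- a path, possibly of length 0, from $s$ to a state $v$ such that $c\in Q_w$ for all states $w$ on it,
- two distinct edges from $v$ to states $t$ and $t'$,
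- points $q\in Z_t\cup P_t$ and $q'\in Z_{t'}\cup P_{t'}$ that lie strictly on opposite sides of $c$, on the vertical line through $c$ if player 0 controls $v$ and on the horizontal line otherwise.

The family $Z$ is *self-supporting* if, for all $s$, every $c\in Z_s$ is supported by $Z$ at $s$. Unions of self-supporting families are self-supporting, so there is a greatest one, $Z^*$.

Finally, we say that a point $p$ *sees* $c$ *at* $s$ if $c$ is a corner of $R(p)$ and some continuous curve in $\overline{R(p)}\setminus P_s$ joins $p$ to $c$.

**Proposition 4.** *For every grid and every state $s$:*

- *(a) $Z^*_s\cup P_s\subseteq E_s$.*
- *(b) If some $p\in E_s$ sees $c$ at $s$, then $c\in Z^*_s$.*

### From grid points to equilibria

*Proof of Proposition 4(a).* A *node* is a pair $(s,c)$ with $c\in Z^*_s\cup P_s$. It is *final* if $c\in P_s$. For each of the finitely many other nodes, fix a witness of support, and call the node *vertical* or *horizontal* according to the line used. The witness provides an *upper child* $(t,q)$ and a *lower child* $(t',q')$, named so that $q\ge c\ge q'$.

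Simply randomising between the two children might allow one player to stay among her own lotteries forever. We therefore modify the upper child. Starting from it, keep passing to the upper child as long as the current node is non-final and has the same orientation as $(s,c)$. One coordinate strictly increases and the grid is finite, so this ends at a node $(t^+,q^+)$. Concatenating the witnessing paths and edges gives a path from $t$ to $t^+$. All its states $w$ satisfy $q^+\in Q_w$, because $Q_w$ is upward closed.

The profile proceeds in rounds. From a non-final node $(s,c)$, the players follow the witnessing path to $v$. The player who controls $v$ then randomises between the two edges, with the probabilities that make $c$ the average of $q'$ and $q^+$. If she takes the edge to $t'$, the next node is $(t',q')$. Otherwise, the players follow the path to $t^+$, and the next node is $(t^+,q^+)$.

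From a final node, the players follow a play that witnesses $c\in P_s$. As soon as a player takes an edge of probability 0, her opponent switches to the punishing strategy.

Each consistent history carries a *promise*. It is $c$ up to the lottery, and $q'$ or $q^+$ after it. At every state $w$, the promise lies in $Q_w$.

Let player 0 use an arbitrary strategy against this profile; the argument for player 1 is symmetric. Let $M_n$ be the coordinate of the promise for player 0 after $n$ steps, frozen once she takes an edge of probability 0. Her own lotteries do not change $M_n$, and those of player 1 preserve its expectation. So $(M_n)$ is a bounded martingale and converges almost surely.

Each horizontal round changes $M_n$ by at least a fixed positive amount. Hence, almost surely, there are only finitely many horizontal rounds. Nor can there be infinitely many consecutive vertical rounds: the upper edge leads to a final or a horizontal node, and the lower edge strictly decreases the ordinate.

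So, almost surely, either player 0 takes an edge of probability 0 at some state $w$, or the play reaches a final node and follows its witness forever. In the first case, $\operatorname{pay}_0\le\operatorname{val}_0(w)\le\lim M_n$. In the second, $\operatorname{pay}_0=\lim M_n$. Her expected payoff is therefore at most $M_0$, with equality if she conforms. ∎

### From equilibria to grid points

Let $V_s$ be the set of grid points that are seen at $s$ by some point of $E_s$, and put $T_s=V_s\cup P_s$. We will show that the family $V$ is self-supporting.

The next two lemmas are stated for the direction "above". Their proofs apply verbatim to the other three directions. The first says that a piece cannot end between two grid lines.

**Lemma 5.** *Let $c$ be a corner of a cell $R=I\times J$, and let $\gamma$ be a curve in $\overline R\setminus P_t$ that starts at $c$. If a point $z\in P_t$ with $z_0\in I$ is above some point of $\gamma$, then $P_t$ contains a point above $c$.*

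*Proof.* If $I$ is a single point, then $\gamma$ runs in the vertical line through $c$ and avoids $z$, so $z$ is above $c$.

Otherwise, consider a piece that contains $z$. Its extreme abscissae are grid coordinates, so its projection covers $\overline I$. Being convex, the piece contains the graph of a continuous function on $\overline I$ that passes through $z$. The curve $\gamma$ avoids this graph and has a point below it. Hence all of $\gamma$, including $c$, is below it. ∎

**Lemma 6.** *Suppose that $p\in E_s$ sees $c$ at $s$. Let $t$ be a successor of $s$, and let $p'\in E_t$ be equal to or above $p$. If $T_t$ contains no point above $c$, then $p'$ sees $c$ at $t$ and $p'_1\le c_1$.*

*Proof.* Let $R=R(p)=I\times J$, and let $\gamma$ join $c$ to $p$ in $\overline R\setminus P_s$. By (1) and Lemma 3(a), $\gamma$ avoids $P_t$. By Lemma 5, no point of $P_t$ with abscissa in $I$ is on or above $\gamma$.

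We claim that $p'$ can be joined in $\overline{R(p')}\setminus P_t$ to a point $q$ that is equal to or above $c$. If $p'\in R$, go down to $p$ and follow $\gamma$ to $q=c$.

Otherwise, $p'_1\ge\sup J$, and we go horizontally to $q=(c_0,p'_1)$. This point is equal to or above $c$, so it is not in $P_t$. All other points of the segment have their abscissa in $I$. They are on or above $\gamma$, since $\gamma$ meets every vertical line between $c$ and $p$ at a height of at most $\sup J$. This proves the claim.

Now let $q^*$ be the highest point of $\overline{R(p')}$ on the vertical line through $c$. It is a corner of $R(p')$, and the segment from $q$ to $q^*$ avoids $P_t$. Thus $p'$ sees $q^*$ at $t$, and $q^*\in T_t$. As $q^*$ cannot be above $c$, it equals $c$. Both assertions follow. ∎

*Proof of Proposition 4(b).* Suppose that some $c\in V_s$ is not supported by $V$ at $s$. We will find an equilibrium whose payoff, with positive probability, converges to a point that no play can realise.

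*Step 1: a minimal situation.* Let $U$ be the set of states reachable from $s$ by a path all of whose states $w$ satisfy $c\in Q_w$. By (1), $s\in U$. Also by (1), a successor $t$ of a state in $U$ belongs to $U$ whenever some point of $E_t$ sees $c$ at $t$.

Consider all pairs $(v,p)$ such that $v\in U$, $p\in E_v$ and $p$ sees $c$ at $v$. Choose one for which the cell $R=R(p)=I\times J$ has least dimension. Among the pairs with this cell, choose one for which $P=P_v\cap\overline R$ is minimal under inclusion. Let $K$ be the path component of $c$ in $\overline R\setminus P$.

Call a pair $(v,p)$ *good* if $v\in U$, $p\in E_v\cap R\cap K$ and $P_v\cap\overline R=P$. The chosen pair is good. If $(v,p)$ is good and $t$ is a successor of $v$, then $P_t\cap\overline R\subseteq P$ by (1) and Lemma 3(a). The minimality of $P$ therefore gives:

(i) If $(v,p)$ is good, $t$ is a successor of $v$, and $p'\in E_t\cap R$ sees $c$ at $t$, then $(t,p')$ is good. This applies in particular if $p'\in E_t\cap R\cap K$.

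The rest of the proof is invariant under translations and under reflections of the axes. So we assume that $c=(0,0)$ and that $R$ lies in the non-negative quadrant.

*Step 2: the possible lotteries.* Call coordinate $j$ *active* if there are a good pair $(v,p)$ and an equilibrium from $v$ with payoff $p$ in which $u_j$ changes in the first step with positive probability.

Consider such an equilibrium for $j=1$. Then player 0 controls $v$, and $u$ moves to points on the vertical line through $p$, at least one above $p$ and at least one below. A point above $p$ has positive ordinate. By Lemma 6, the edge leading to it ends in a state $t^+$ such that $T_{t^+}$ has a point above $c$.

Take any edge, to a state $t$, after which $u$ equals a point $p'$ below $p$. Since $c$ is not supported, $T_t$ has no point below $c$. By Lemma 6 for the downward direction, $p'$ sees $c$ at $t$ and $0\le p'_1<p_1$. In particular, $J$ is an open interval. If $p'_1$ were $0$, the cell of $p'$ would have smaller dimension than $R$. Hence $p'\in R$, and $(t,p')$ is good by (i).

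It follows that $P_t\cap\overline R=P$. As $P_t$ has no point below $c$, Lemma 5 shows that no point of $P$ with abscissa in $I$ is below a point of $K$.

We have proved the following statements. Their analogues for coordinate 0 hold by symmetry.

(ii) If $u_1$ changes in a step from a good pair, its new value is positive.

(iii) If coordinate 1 is active, then $J$ is an open interval, and for every $z\in K$ with $z_0\in I$, the segment $\{z_0\}\times[0,z_1]$ is contained in $K$.

*Step 3: a box without pure payoffs.* Fix a good pair $(v,p)$. Since $P$ is closed, $K$ is open in $\overline R$. So we can choose $b\in K\cap R$ with $b_j>p_j$ if $j$ is active and $b_j=p_j$ otherwise. Let $B=B_0\times B_1$, where $B_j=[0,b_j]$ if $j$ is active and $B_j=\{p_j\}$ otherwise.

Then $B\subseteq K$. If at most one coordinate is active, this is immediate from (iii). If both are, (iii) first gives the right side of $B$. Its analogue then gives all horizontal segments of $B$ at positive height. A second application of (iii) gives the bottom side without $c$, and $c\in K$.

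*Step 4: the contradiction.* Define
$$\psi(z)=\prod_{j\text{ active}}\max(b_j-z_j,0),$$
where the empty product is 1. Run an equilibrium from $v$ with payoff $p$. Let $s_n$ be the state and $u^n$ the value of $u$ after $n$ steps, and stop as soon as $\psi(u^n)=0$.

Before we stop, $(s_n,u^n)$ is good and $u^n\in B$. Indeed, in a step from such a pair at most one coordinate $j$ changes, and this coordinate is active. It stays positive by (ii), and it stays below $b_j$ unless we stop. So $u^{n+1}\in B\cap R\subseteq K$, and (i) applies.

The function $\psi$ is convex in each coordinate separately. By Jensen's inequality, the stopped process $\psi(u^n)$ is a bounded submartingale. Its initial value is positive, so with positive probability we never stop.

For almost every play $\pi$ on which we never stop, Lemma 1(c) gives $\operatorname{pay}(\pi)\in B\subseteq K$. But Lemma 3(b) gives $\operatorname{pay}(\pi)\in P_{s_n}\cap\overline R=P$ for large $n$. This is impossible, since $K$ and $P$ are disjoint. Hence $V$ is self-supporting, and $V_s\subseteq Z^*_s$. ∎

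### The algorithm

*Proof of Theorem 2.* Compute the values, using the oracle for MPG or, for terminal-reward games, the algorithm of [Was90]. Intersect the box given by the thresholds with the range of the rewards, obtaining a box $D$, and reject if $D$ is empty. By Lemma 3(c) and linear programming, we can compute in polynomial time a rational grid that contains the corners of $D$.

To compute $Z^*$, start with all grid points at all states, and delete unsupported points until none is left. Each test requires a graph search and polynomially many linear programmes. Accept if and only if $D$ meets $Z^*_{s_0}\cup P_{s_0}$.

By Proposition 4(a), this algorithm is sound. Conversely, let $p\in E_{s_0}\cap D$, and let $c$ be a corner of $R(p)$. The segment from $p$ to $c$ lies in $D$. Either it meets $P_{s_0}$, or $p$ sees $c$ at $s_0$ and $c\in Z^*_{s_0}$ by Proposition 4(b). In both cases, the algorithm accepts.

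For the opposite reduction, let $r_1=-r_0$. Then $\operatorname{val}_1=-\operatorname{val}_0$ and $\operatorname{pay}_0+\operatorname{pay}_1\le0$. A pair of optimal strategies is an equilibrium, and every equilibrium from $s_0$ gives player 0 exactly $\operatorname{val}_0(s_0)$. So MPG reduces to NE. Finally, NP ∩ coNP is closed under polynomial-time Turing reductions. ∎

A recent preprint [Ope26] gives a quasi-polynomial algorithm for MPG. By Theorem 2, any such bound carries over to two-player NE. None of our proofs depends on it.

Since we may add arbitrary real coordinates to a grid, Proposition 4 also describes the whole set of equilibrium payoffs.

**Corollary 7.** *In a two-player turn-based limit-average game, $E_s$ is a finite union of convex polygons with rational vertices. For every $p\in E_s$, there is a pure Nash equilibrium from $s$ with payoff $\ge p$.*

*Proof.* Given a point $p$ in the range of the rewards, add its coordinates to a fixed rational grid. Then $R(p)=\{p\}$, so Proposition 4 says that $p\in E_s$ if and only if $p\in Z^*_s\cup P_s$. The number of grid points is bounded independently of $p$. This condition is therefore a first-order formula in $p$ over $(\mathbb R,+,<)$ with rational constants. By quantifier elimination, $E_s$ is a finite union of sets defined by rational linear inequalities.

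It remains to see that $E_s$ is closed. Let $p\notin P_s$ be a limit of points of $E_s$. In the grid extended by $p$, all points of $E_s$ that are close enough to $p$ see $p$ at $s$. So $p\in Z^*_s\subseteq E_s$.

For the last claim, start from the node $(s,p)$ and pass to upper children, as defined in the proof of Proposition 4(a), until a final node $(t,q)$ is reached. This happens because the sum of the coordinates strictly increases. We have $q\ge p$, and $q\in Q_w$ for all states $w$ on the way from $s$ to $t$. Hence $q\in P_s$. ∎

## 5 Three Players

In this section, we show that one more player makes the problem undecidable.

**Theorem 8.** *The following problem is not recursively enumerable: given a three-player turn-based terminal-reward game with non-negative rewards and an initial state, decide whether there is a Nash equilibrium in which player 1 receives at least 10. The same holds for subgame-perfect equilibria.*

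The reduction passes through a machine with a single real register.

### Scaling systems

A *scaling system* has finitely many *labels*, some of which are *final*. Each label has a finite set of *rules* $(\lambda,q';\lambda',q'')$, where $q',q''$ are labels and $\lambda,\lambda'\in\{\frac13,\frac12,1,2,3\}$. Every label is final or has at least one rule. We abbreviate $(\lambda,q';\lambda,q')$ by $(\lambda,q')$.

Let $W$ be the greatest family of sets $W(q)\subseteq[0,1]$ such that, for each $x\in W(q)$,

- $q$ is final and $x=1$, or
- $q$ has a rule $(\lambda,q';\lambda',q'')$ with $\lambda x\in W(q')$ and $\lambda'x\in W(q'')$.

Recall that each state of a deterministic two-counter machine either halts, or increments a counter, or branches on whether a counter is zero and decrements it if it is not. It is not recursively enumerable whether such a machine runs forever when started with empty counters [Min67].

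**Lemma 9.** *From a deterministic two-counter machine, one can compute a scaling system whose labels include the states of the machine, such that $2^{-a}3^{-b}\in W(q)$ if and only if the computation from the configuration $(q,a,b)$ is infinite.*

*Proof.* We use three auxiliary final labels: $N_1$ with the rule $(3,N_1)$, $N_2$ with the rule $(2,N_2)$, and $N$ with the rules $(2,N)$ and $(3,N)$. A positive number can be doubled or tripled only finitely often within $[0,1]$. So the positive elements of $W(N_1)$, $W(N_2)$ and $W(N)$ are the numbers $3^{-b}$, $2^{-a}$ and $2^{-a}3^{-b}$, respectively, for $a,b\in\mathbb N$.

Let $m_1=2$ and $m_2=3$. The states of the machine are non-final labels with the following rules.

- A halting state $q$ has the rule $(3,q)$, so that $W(q)$ contains no positive number.
- A state that increments counter $j$ and goes to $q'$ has the rule $(1/m_j,q')$.
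- A state that goes to $q'$ if counter $j$ is zero, and otherwise decrements it and goes to $q''$, has the rules $(1,q';1,N_j)$ and $(m_j,q'';m_j,N)$.

For $x=2^{-a}3^{-b}$, the auxiliary labels permit exactly the rule that corresponds to the next step of the machine. This rule produces the encoding of the next configuration. ∎

### The game

From a scaling system, we construct a game $\mathcal G$ whose players $0,1,2$ are counted modulo 3. For the moment, all non-terminal states have reward $-20$ for every player; we will shift the rewards at the end.

For each label $q$ and each player $i$, the game has a *module* with *entry state* $(q,i)$. We call player $i$ the *holder* of the module. **Within a module, all vectors are written in the order $(i,i+1,i+2)$.** The intention is that the payoff from $(q,i)$ is $(x,-10,10)$, where $x\in W(q)$ is the content of the register.

A *checkpoint of level $k$* consists of two consecutive states. At the first, player $i+2$ either moves on or *quits* to a terminal state with rewards $(-20,-20,k)$. At the second, player $i+1$ either moves on or quits to a terminal state with rewards $(-20,-k,-20)$. Only the levels $9$, $10$ and $11$ will occur.

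At the entry state, the holder chooses an *option*. The options are the rules of $q$ and, if $q$ is final, *accept*. Each option leads to its own checkpoint of level 10.

- For *accept*, the checkpoint is followed by a terminal state with rewards $(1,-10,10)$.
- For a rule $(\lambda,q';\lambda',q'')$, it is followed by a *branching state*, at which the holder chooses between two gadgets $\mathcal T(9,\lambda,q')$ and $\mathcal T(11,\lambda',q'')$.

To define the *transfer gadget* $\mathcal T(k,\lambda,q')$, put $\nu=1/1000$ and $\kappa=k+11$, and let
$$A(z)=\big(z,\;-k-\nu(k+\lambda z),\;k+\nu\kappa\big),\qquad B(z)=\big(2z-10,\;\lambda z,\;-12\big).$$
The gadget consists of a checkpoint of level $k$ that leads to the state $m$ of the following table. Vectors stand for terminal states with these rewards.

| State | Controlled by | Successors |
|---|---|---|
| $m$ | $i$ | $a$ and $g$ |
| $a$ | $i+2$ | $A(0)$ and $A(1)$ |
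| $g$ | $i+2$ | $(0,-20,-11)$, which we call quitting, and $n$ |
| $n$ | $i+1$ | $b$ and the entry state $(q',i+1)$ |
| $b$ | $i+2$ | $B(0)$ and $B(1)$ |

The maps $A$ and $B$ are affine, and their last coordinates are constant. So player $i+2$ is indifferent at $a$ and at $b$. The possible payoffs from these states are $A(z)$ and $B(z)$, respectively, for $z\in[0,1]$.

The gadget is meant to force a fair lottery at $n$, which turns the payoff $x$ of player $i$ into the payoff $\lambda x$ of player $i+1$. The threat at $g$ bounds the probability of entering the next module from below. No player has the opposite threat. The upper bound comes instead from the lottery at $m$, which can satisfy both players of the checkpoint only if that probability is small enough.

**Proposition 10.** *Let $q$ be a label.*

- *(a) If $x\in W(q)$, then $(x,-10,10)$ is the payoff of a subgame-perfect equilibrium from $(q,0)$.*
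- *(b) Every Nash equilibrium from $(q,0)$ in which player 1 receives at least $-10$ has payoff $(x,-10,10)$ for some $x\in W(q)$.*

### From the system to an equilibrium

*Proof of Proposition 10(a).* We first describe a punishment. Let $\bar\tau$ be a positional profile in which every player quits whenever she can, and all other choices are made by backward induction. This is well defined because every cycle through non-terminal states passes a checkpoint.

We claim that $\bar\tau$ is subgame-perfect. A lone deviator cannot pass a checkpoint, so her plays terminate within a bounded number of steps. It therefore suffices to check that not quitting once is never profitable.

- At the first state of a checkpoint, moving on gives player $i+2$ the payoff $-20$.
- At the second state of a checkpoint of level 10, moving on gives player $i+1$ either $-10$ or $-20$.
- At the second state of a checkpoint of level $k\in\{9,11\}$, moving on gives her less than $-k$, whichever edge is taken at $m$.
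- At $g$, moving on gives player $i+2$ either $-12$ or $-20$.

This proves the claim. Note that under $\bar\tau$ the holder receives $-20$ after choosing any option.

The equilibrium keeps track of a number $x$ such that $x\in W(q)$ at each entry state $(q,i)$. There, the holder chooses an option that witnesses this membership. If she chooses another option, all players switch to $\bar\tau$. Otherwise:

- nobody quits;
- at the branching state and at $n$, both edges have probability $\frac12$;
- at $m$, the edge to $g$ has probability $\nu/(1+\nu)$;
- at $a$ and $b$, the terminal states $A(1)$ and $B(1)$ have probability $x$;
- on entering $(q',i+1)$, the number $x$ is replaced by $\lambda x$.

We assign promises to the histories as follows.

| Position | Promise |
|---|---|
| entry state, checkpoint of level 10, branching state | $(x,-10,10)$ |
| checkpoint of level $k\in\{9,11\}$, state $m$ | $(x,-k,k)$ |
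| $g$ and $n$ | $(x,\lambda x,-11)$ |
| $a$ and $b$ | $A(x)$ and $B(x)$, respectively |

At terminal states, the promise is the reward vector. In the order of the current module, the promise at $(q',i+1)$ reads $(10,\lambda x,-10)$. Each promise is the expectation of the next one. The two cases that require a computation are
$$\frac{A(x)+\nu\,(x,\lambda x,-11)}{1+\nu}=(x,-k,k),\qquad \frac{B(x)+(10,\lambda x,-10)}2=(x,\lambda x,-11).$$

No edge increases the promise of the player who takes it. In particular, quitting yields exactly her promise, and a wrong option yields $-20<x$.

Moreover, the play terminates almost surely even if one player deviates. To get from one module to the next, it has to pass $m$ and $n$. These states belong to different players, and a conforming player moves to $a$ or $b$ with probability at least $\frac12$.

Hence the promises are the expected payoffs, and no player can obtain more than her promise after any history that carries one. All other histories end in a terminal state or are followed by $\bar\tau$. So the profile is subgame-perfect. ∎

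### From an equilibrium to the system

Fix a Nash equilibrium from $(q,0)$. All histories below are consistent with it. By inspection, the three rewards of every state sum to at most $1+11\nu$. So
$$u_0(h)+u_1(h)+u_2(h)<2\quad\text{for all }h. \tag{2}$$

**Lemma 11.** *At the first state of a checkpoint of level $k$, we have $u_{i+2}\ge k$. At the state that follows the checkpoint, we have $u_{i+1}\ge-k$ and $u_{i+2}\ge k$.*

*Proof.* The first claim holds because player $i+2$ can quit. Suppose that the checkpoint is passed with positive probability. By Lemma 1(b), $u_{i+2}\ge k$ at its second state and $u_{i+1}\ge-k$ after it. If player $i+1$ quits, player $i+2$ gets $-20<k$. So $u_{i+2}\ge k$ must also hold when she does not quit. ∎

For a history $h$ that ends in an entry state with holder $i$, define
$$\rho(h)=u_{i+1}(h)+10,\qquad\rho'(h)=u_{i+2}(h)-10.$$
These numbers measure the deviation from the intended payoff. Every option starts with a checkpoint of level 10, so $\rho'(h)\ge0$. Let $\Delta$ be the supremum of $\max(\rho(h),0)$ over all such histories. It is finite because payoffs are bounded. The key lemma shows that a transfer gadget contracts this error.

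**Lemma 12.** *Let $h$ end in the state $m$ of a gadget $\mathcal T(k,\lambda,q')$, and write $u(h)=(x,-k+\alpha,k+\beta)$. Then $x\in[0,1]$, $\alpha,\beta\ge0$ and $\alpha+\beta\le\Delta/2$. If $\Delta=0$, then $h$ has a consistent extension $h'$ that ends in $(q',i+1)$ and satisfies $\rho(h')=0$ and $u_{i+1}(h')=\lambda x$.*

*Proof.* By Lemma 11, $\alpha,\beta\ge0$.

*Which edges are used.* At $a$, player $i+1$ receives less than $-k$. So the holder moves to $g$ with some probability $w>0$, and the payoff there has the form $(x,y,-11+e)$ with $y\ge-k$. We have $e\ge0$ because player $i+2$ can quit at $g$.

Let $\omega$ be the probability that she does quit. Since quitting gives $-20$ to player $i+1$, we have $\omega<1$. By Lemma 1(b), the payoff at $n$ has the form $(x',y',-11+e)$, and $y'\ge-k\ge-11$. Moreover, $\omega>0$ implies $e=0$.

At $b$, player $i+2$ receives $-12$. So player $i+1$ moves from $n$ to $(q',i+1)$ with some probability $p>0$. Let $h'$ be the resulting history, and write $\rho,\rho'$ for $\rho(h'),\rho'(h')$. In the order of the current module,
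$$u(h')=(10+\rho',\;y',\;-10+\rho).$$
The payoff of player $i+2$ at $n$ is $p(-10+\rho)-12(1-p)$. With $d=2p-1$, this gives
$$e=d+p\rho. \tag{3}$$
By (2), $\rho<2-y'\le13$, and so $e<14$.

It follows that player $i+2$ receives less than $3$ at $g$. As $\beta\ge0$, the holder must also move to $a$ with positive probability. By her indifference, the payoff at $a$ is $A(x)$. In particular, $x\in[0,1]$.

*The lottery at $n$.* If $p=1$, then $x'\ge10$ and $e=1+\rho$. By (2), $y'<2-\rho=3-e$. Since $\lambda\ge\frac13$,
$$\lambda x'-y'>e+\tfrac13. \tag{4}$$

If $p<1$, then the payoff at $b$ is $B(z)$ for some $z\in[0,1]$, and $y'=\lambda z$ by the indifference of player $i+1$. We get
$$x'=p(10+\rho')+(1-p)(2z-10)=z+d(10-z)+p\rho'.$$
Together with (3), this yields
$$\lambda x'-y'=\lambda\big((e-p\rho)(10-z)+p\rho'\big)\ge\lambda(9e-10\Delta). \tag{5}$$

In both cases, $\lambda x'-y'\ge e-30\Delta$. Going back to $g$, and recalling that $e=0$ if $\omega>0$, we obtain
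$$\lambda x-y=(1-\omega)(\lambda x'-y')+20\omega\ge e-30\Delta. \tag{6}$$

*The lottery at $m$.* Averaging the payoffs at $g$ and $a$ gives
$$\alpha=w(k+y)-(1-w)\nu(k+\lambda x),\qquad\beta=-w(\kappa-e)+(1-w)\nu\kappa.$$
We have $20\le\kappa\le22$ and $e<14$, so $\beta\ge0$ implies $w<4\nu$.

The following combination eliminates the terms with $\nu$. To estimate it, we use (6) and $9\le k+\lambda x\le14$:
$$\kappa\alpha+(k+\lambda x)\beta=w\big(\kappa(y-\lambda x)+e(k+\lambda x)\big)\le w\,(660\Delta-6e). \tag{7}$$
The left-hand side is at least $9(\alpha+\beta)$, and the right-hand side is at most $2640\,\nu\Delta$. Hence $\alpha+\beta\le\Delta/2$.

*The case $\Delta=0$.* Now (7) forces $\alpha=\beta=e=0$, and the equality in (7) gives $y=\lambda x$. Since $\lambda x'-y'\ge0$, (6) implies $\omega=0$. So $y'=y=\lambda x$ and $\lambda x'-y'=0$.

This rules out (4). Hence $p<1$, and (5) reads $-p\rho(10-z)+p\rho'=0$. As $p>0$ and $\rho\le0\le\rho'$, we conclude that $\rho=0$. ∎

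*Proof of Proposition 10(b).* Within a module with holder $i$, call $u_{i+1}+u_{i+2}$ the *surplus*. Let $h$ end in an entry state, so that its surplus is $\rho(h)+\rho'(h)$. Within a bounded number of steps after $h$, one of three things happens.

- A player quits at a checkpoint, and the surplus is negative.
- The terminal state of the option *accept* is reached, and the surplus is $0$.
- A state $m$ is reached, and the surplus is at most $\Delta/2$ by Lemma 12.

Averaging gives $\rho(h)\le\rho(h)+\rho'(h)\le\Delta/2$. Taking the supremum over $h$, we obtain $\Delta=0$.

Call $h$ *tight* if $\rho(h)\ge0$. For a tight history, the average above is non-negative while none of its terms is positive. So $\rho(h)=\rho'(h)=0$, and nobody quits at a checkpoint of this module. Up to the accepting terminal state or a state $m$, only the holder randomises. Her payoff therefore keeps the value $x=u_i(h)$.

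Take an option that she chooses with positive probability. If it is *accept*, then the label is final and $x=1$.

Suppose that it is a rule $(\lambda,q';\lambda',q'')$. By Lemma 12, the two transfer gadgets, if entered, have payoffs $(x,-9,9)$ and $(x,-11,11)$. By Lemma 11, the branching state must give at least $-10$ to player $i+1$ and at least $10$ to player $i+2$. So both gadgets are entered with positive probability. By Lemma 12 again, $x\in[0,1]$, and there are tight histories ending in $(q',i+1)$ and in $(q'',i+1)$ at which the new holder receives $\lambda x$ and $\lambda'x$, respectively.

For each label, collect the payoffs of the holder at all tight histories that end in an entry state with this label. We have shown that these sets satisfy the condition defining $W$, so they are contained in $W$. If player 1 receives at least $-10$ from $(q,0)$, then the initial history is tight, and the claim follows. ∎

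We can now complete the reduction.

*Proof of Theorem 8.* Given a two-counter machine with initial state $q_0$, take the system from Lemma 9. Add a final label $F$ without rules, and a non-final label $q_*$ with the single rule $(1,q_0;1,F)$. Then $W(q_*)=\{1\}$ if the machine runs forever from empty counters, and $W(q_*)=\emptyset$ otherwise.

In the first case, Proposition 10 provides a subgame-perfect equilibrium from $(q_*,0)$ in which player 1 receives $-10$. In the second case, no Nash equilibrium gives her that much.

Finally, add 20 to all rewards. This shifts all payoffs by 20, so it preserves both kinds of equilibria and turns the threshold into 10. The result is a terminal-reward game with non-negative rewards. ∎

The game need not even be part of the input.

**Corollary 13.** *There is a fixed three-player turn-based terminal-reward game with a state $s$ such that $E_s\cap\mathbb Q^3$ is not recursively enumerable. The same holds for its subgame-perfect equilibrium payoffs.*

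*Proof.* There is a two-counter machine for which the set of numbers $a$ such that the computation from $(q_0,a,0)$ is infinite is not recursively enumerable [Min67]. Apply Lemma 9 and Proposition 10 to this machine, and shift the rewards by 20. Then $(20+2^{-a},10,30)$ is an equilibrium payoff from $(q_0,0)$, of either kind, if and only if this computation is infinite. ∎

**Remark 14.** Theorem 8 extends to any larger number of players by adding players who control no state. If we drop the requirement that rewards occur only on terminal states, the rewards $0$ and $1$ suffice. To see this, scale the rewards and the threshold so that all rewards lie in $[0,1]$. Then replace each terminal state by a cycle with the same average rewards, as in [UW11a].

## 6 Conclusion

For turn-based limit-average games without chance moves, the border of decidability for randomised Nash equilibria runs between two and three players. With two players, the problem is exactly as hard as the zero-sum problem, and randomisation yields no payoff that is not weakly dominated by a pure equilibrium. With three players, the indifference conditions suffice to simulate a two-counter machine, even if all threats have to be credible.

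We have not treated randomised subgame-perfect equilibria of two-player games. There, the zero-sum values no longer describe the available punishments, and it would be interesting to know whether a finite grid still suffices.
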